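# The Cost of Symmetry for Learn New Secrets in Dynamic Gossip

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dynamic gossip, agents exchange secrets and telephone numbers. The protocol "Learn New Secrets" (LNS) permits a call only if the caller lacks the secret of the callee. Van Ditmarsch, Gattinger, Kuijer and Pardo found a six-agent graph on which LNS can succeed, although no epistemic symmetric strengthening of LNS always succeeds. In their model, with synchronous calls and a commonly known initial graph, we make this impossibility quantitative and prove a converse for several classes of graphs. For every $n\ge 6$ there is a tree with $n$ agents on which LNS can succeed, while every epistemic symmetric protocol has an execution in which the calls violating LNS and the agents left without all secrets together number at least $\lfloor n/2\rfloor-2$. This is optimal among centred graphs, a class that contains all trees. Among trees, graphs with at most two sinks, and graphs with at most six agents, we determine all counterexamples: they belong to one explicit family. In particular, six agents are necessary, and there are exactly two counterexamples with six agents.

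## 1 Introduction

In the gossip problem every agent starts with a secret, and the agents make telephone calls until all of them know all secrets [7, 6]. In *dynamic* gossip [2] they also pass on telephone numbers, so the network grows as it is used.

Under LNS an agent may call only those whose secret it does not know. The graphs on which LNS always succeeds, and those on which it sometimes succeeds, were characterized in [2]. Where it only sometimes succeeds, one would like to *strengthen* it by forbidding the harmful calls. A distributed strengthening must be *epistemic*, so that agents act on their own observations, and *symmetric*, so that their names play no role. The main theorem of [3] shows that this cannot always be done. Its proof analyses one graph with six agents, the "candy" graph.

That theorem leaves open how badly a protocol must fail, and on which graphs the failure occurs.

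Here is a second example. Take six agents with arcs
$$a\to s,\qquad s\to u,\qquad s\to v,\qquad p\to u,\qquad q\to v .$$
The LNS sequence $as;su;av;pu;qv;uv;sv;au;pv;qu$ is successful. It works because $s$ and $a$ call different agents among $u$ and $v$, so that $p$ and $q$ each pick up a number for later use. But $s$ and $a$ have no way to agree on who calls whom. If both choose $u$, then the first call of $q$ is also its last. We generalize both examples to an infinite family of graphs, for which we keep the name *candies*.

Our contributions, collected in Theorem 18, are the following.

- We compute exactly how far a protocol must depart from LNS, or from success, on each candy. On suitable trees with $n$ agents the answer is $\lfloor n/2\rfloor-2$. So no fixed number of exceptions to LNS removes the impossibility.
- We prove that candies are the only counterexamples among trees, among graphs with at most two sinks, and among graphs with at most six agents. More generally, this holds among *centred* graphs that are not *crowned* (Definition 4). Every weakly connected graph with an agent fixed by all automorphisms is centred.
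- We prove that $\lfloor n/2\rfloor-2$ is the worst case among all centred graphs on which LNS can succeed.

We do not classify all graphs. Indeed, we give a counterexample with nine agents and three sinks that is not a candy.

Section 2 sets up the model. Section 3 constructs strengthenings. Section 4 proves the lower bound and the classification, and Section 5 discusses related work and open questions.

## 2 Dynamic Gossip and the Cost of a Graph

### 2.1 Graphs, Calls and Protocols

An *initial gossip graph* $G$ is a finite directed graph on a set $A$ of agents. An arc $a\to b$, with $a\neq b$, means that $a$ knows the number of $b$. At first every agent knows only its own secret. The call $ab$ is *possible* if $a$ knows the number of $b$, and in it the two agents pool their secrets and numbers.

We say that $a$ *holds* $b$ if $a$ knows the secret of $b$. We write $S_a$ for the set of agents that $a$ currently holds, and $a$ is an *expert* if $S_a=A$. A *pure number* of a set $Z$ is an agent outside $Z$ with an in-neighbour in $Z$. A set without pure numbers is *closed*.

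By induction on calls, $S_a$ is weakly connected in $G$, and $a$ knows exactly the numbers of the members of $S_a$ and the pure numbers of $S_a$. We call the latter the pure numbers of $a$. An *LNS call* is a call to a pure number. Every sequence of LNS calls is finite.

Arcs and paths always refer to $G$. We write $R(Z)$ for the set of agents reachable from $Z$, including $Z$. A *sink* is a closed strongly connected component, and a *terminal* is an agent that forms a sink by itself. The set of terminals is $T$. A *tree* is an orientation of an undirected tree. The words *orbit* and *invariant* refer to the automorphism group of $G$.

We use the semantic protocols of [3]. A *protocol* $P$ assigns to every $G$ a nonempty prefix-closed set $P(G)$ of possible call sequences. It is *symmetric* if $P(J(G))=J(P(G))$ for every permutation $J$ of the agents.

The *view* of $a$ has one entry for each call made so far. If $a$ took part, the entry gives the call and the set that the partner held just before it. Otherwise the entry is blank. The protocol is *epistemic* if, whenever $\sigma,\tau\in P(G)$ give $a$ the same view, we have $\sigma;ab\in P(G)$ iff $\tau;ab\in P(G)$. This agrees with [3]: by induction on length, the relation $\sim_a^P$ defined there is equality of views on $P(G)$.

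An *execution* is a maximal sequence, finite or infinite, all of whose finite prefixes are in $P(G)$. A *strengthening of LNS* is a protocol that permits only LNS calls. It is *strongly successful* on $G$ if every execution makes all agents experts.

**Definition 1 (Feasibility; Cost).** A graph is *feasible* if some sequence of LNS calls makes all agents experts. The *cost of an execution* is the number of its calls that are not LNS calls, plus the number of agents that never become experts. We write $\operatorname{cost}(G)$ for the least $c$ such that some epistemic symmetric protocol has only executions of cost at most $c$ on $G$.

Thus $\operatorname{cost}(G)=0$ iff some epistemic symmetric strengthening of LNS is strongly successful on $G$. Protocols can be chosen independently on different isomorphism classes, so one strengthening serves all graphs of cost $0$. A *counterexample* is a feasible graph of positive cost. The main theorem of [3] is proved by exhibiting one.

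### 2.2 Plans

A *plan* on $G$ assigns a set of permitted callees to every agent and view, in a way that commutes with automorphisms. Every epistemic symmetric protocol is given on $G$ by a plan. Conversely, a plan yields such a protocol: transport it to the graphs isomorphic to $G$, and use LNS elsewhere.

Our plans consist of phases. Each phase but the last has a *fixed* length, meaning the same length in every execution. The agents therefore know from the clock which phase is running.

"Each member of $Z$ calls" describes a phase of $|Z|$ steps in which the members that have not yet taken their turn may call. We single out an agent by offering a step to a whole set of agents, since the one that gets the step knows this. We can also end a phase one step early, since the agent left over knows this too. All calls below are LNS calls unless we say otherwise.

### 2.3 Candies and Centred Graphs

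Suppose that all sinks are terminals. An agent is *universal* if it has arcs to all terminals. A *private root* of a terminal $v$ is an agent with an arc to $v$ and to no other terminal.

**Definition 2 (Hedge; Bush; Candy).** A *hedge* is a graph in which all sinks are terminals, some agent is universal, and every non-terminal either has exactly one out-neighbour or has $T$ as its set of out-neighbours. The *branch* of a terminal consists of the agents that reach it and no other terminal. The agents in no branch form the *middle*. A hedge is

- a *bush* if it has one terminal, and this terminal has at least two in-neighbours;
- a *double bush* if it has two terminals, one agent in the middle, and at least two agents in each branch;
- a *candy* if it has at least two terminals, its branches are pairwise isomorphic and have at least two agents each, and it is not a double bush.

The *degree* of a candy is the number of private roots of any one terminal.

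**Theorem 3** ([2, Sections 4.2 and 4.3]). *A graph is feasible iff it is weakly connected and is neither a bush nor a double bush.*

In particular, candies are feasible.

**Definition 4 (Centred; Crowned).** An *anchor* is a pair $(a,Z)$ such that $Z$ is a nonempty closed invariant set, the agent $a\notin Z$ reaches $Z$, and every member of $Z$ is reachable from a member of $Z$ nearest to $a$. A weakly connected graph is *centred* if it has an anchor or some agent reaches all sinks.

A graph is *crowned* if all its sinks are terminals, these form one orbit of size at least three, some agent is universal, and some agent is a private root.

The *hexagon* has three terminals and, for each pair of terminals, one further agent with arcs to that pair.

**Lemma 5.** *A weakly connected graph is centred if (a) it has at most two sinks, or (b) some agent is fixed by all automorphisms, which holds for every tree, or (c) it has at most six agents and is not the hexagon.*

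*Proof.* (a) A unique sink is reached by everyone. If there are two sinks and nobody reaches both, their sets of ancestors partition $A$ with no arc between them.

(b) Let $f$ be fixed, and let $Q$ be its strongly connected component. We may assume $Q\ne A$. If some $a\notin Q$ has an arc into $Q$, then $(a,R(Q))$ is an anchor. Otherwise $(f,R(Y))$ is an anchor, where $Y$ consists of the agents outside $Q$ nearest to $f$. In a tree, the central vertex or the tail of the central edge is fixed.

(c) Suppose the graph is not centred. It then has no fixed agent, at least three sinks, and at least two source components. No sink is invariant, because an outside in-neighbour of it would give an anchor. So the sinks are three or four terminals.

The remaining two or three agents form one orbit, and hence each is a source component by itself. If there are two, some terminal is adjacent to both. So is its whole orbit, which gives an anchor. If there are three, the three terminals also form one orbit. The sources then have out-degree two, since out-degree one disconnects the graph and out-degree three makes it centred. This is the hexagon. ∎

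## 3 Strengthening LNS on Centred Graphs

An agent that cannot be called must keep a pure number until it becomes an expert. Our plans protect such numbers while all secrets are being collected.

### 3.1 Ending a Plan

Let $U$ be an invariant set that every agent reaches. An agent is *safe* if it is an expert, holds no member of $U$, or has a pure number in $U$. We repeatedly use the following observation. If an agent holding no member of $U$ calls an agent with a pure number in $U$, then both have that pure number afterwards.

**Lemma 6 (Finishing).** *Suppose that after a fixed number of calls all members of $U$ are experts and all agents are safe. Then the plan can be completed by LNS calls so that everyone becomes an expert.*

*Proof.* An agent holding a member of $U$ may call any pure number in $U$, which makes it an expert. An agent holding no member of $U$ may call any pure number. It has one, because it reaches $U$. Both kinds of call preserve safety. So a call is permitted as long as a non-expert remains. ∎

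**Lemma 7 (Sweep).** *Let $V=\{v_1,\dots,v_m\}$ with $m\ge2$, where each member knows $V$ and its own index. Suppose that*

1. *every agent is held by a member of $V$;*
2. *for $i<m$, we have $S_{v_i}\cap V=\{v_1,\dots,v_i\}$, and $v_i$ has a pure number in $V$;*
3. *$S_{v_m}\cap V=\{v_1,\dots,v_j,v_m\}$ for some $0\le j\le m-2$, and $S_{v_i}\cup S_{v_m}$ has a pure number in $V$ for $1\le i\le m-2$.*

*Then a phase of $2m-3$ calls within $V$ makes all members of $V$ experts.*

*Proof.* For $i=1,\dots,m-2$ in turn, $v_i$ calls a pure number in $V$. Until its turn, $v_i$ is called only by earlier members, so condition 2 still holds for it and its callee has a larger index. Afterwards $v_i$ again has a pure number in $V$. This follows from condition 3 if the callee is $v_m$, and from condition 2 for the callee otherwise.

Now $v_{m-1}$ and $v_m$ together hold everyone, and $v_m$ is a pure number of $v_{m-1}$. The call $v_{m-1}v_m$ makes both experts. Finally, for $i=m-2,\dots,1$ in turn, $v_i$ calls a pure number in $V$. The callee has a larger index and is already an expert. ∎

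### 3.2 Plans with a Leader

Let $U$ be a closed invariant set containing all sinks. A position reached after a fixed number of calls is *prepared* if there are a *leader* and a fixed number of *carriers*, all outside $U$ and aware of their roles, such that:

- no member of $U$ holds another member of $U$, and the leader and the carriers hold none;
- every agent is held by a member of $U$, the leader or a carrier;
- every carrier knows a number in $U$, and all agents outside $U$ are safe.

We allow the leader to be singled out by its next call. When the leader calls members of $U$ one by one, the members of $U$ that it holds are exactly those it has called.

**Lemma 8.** *Suppose that from a prepared position the leader can call all members of $U$ but one, that it then knows the number of the remaining member, and that this member is not a terminal. Then $\operatorname{cost}(G)=0$.*

*Proof.* List $U$ as $v_1,\dots,v_m$ in the order of these calls, with the uncalled member last. For $i<m$, the agent $v_{i+1}$ is a pure number of $v_i$. Also $v_m$ has a pure number in $U$, because $U$ is closed. Each carrier calls a member of $U$ and stays safe. The leader is safe as well. Apply Lemmas 7 and 6. ∎

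If the last member is a terminal, someone must first give it a pure number.

**Lemma 9 (Reserve).** *In a prepared position, let $O$ be an orbit of terminals and let $X=U\setminus O$. Suppose that every carrier has an arc into $U$, and that a fixed number of carriers have an arc into $X$. Then $\operatorname{cost}(G)=0$ under either of the following conditions.*

- *(α) $|X|\ge2$, and the leader can call the members of $X$ one by one so that it knows some number in $O$ before the last of these calls and all numbers in $O$ after it.*
- *(β) $X=\{x\}$, the leader knows the number of $x$, its out-neighbours in $O$ form a nonempty proper subset of $O$, and the leader and $x$ together know all numbers in $O$.*

*Proof.* Assume (α), and put $h=|X|$ and $q=|O|$. The leader makes the first $h-1$ calls, to $u_1,\dots,u_{h-2},p$ in this order. Let $x$ be the remaining member of $X$. Let $O'\neq\emptyset$ be the set of numbers in $O$ now known to $p$, or equivalently to the leader. We define a list of $q+1$ calls.

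*Case 1: $O'=O$.* The leader calls $x$. Then $p$ calls all members of $O$.

*Case 2: $O'\ne O$.* First $p$ calls all members of $O'$ but one, say $y$. Then $p$ calls $x$, who recognizes $y$ as the only pure number in $O$ of the set that $p$ brings. Then $p$ calls all members of $O\setminus O'$. Finally $x$ calls $y$.

The plan proceeds as follows.

1. The listed calls are made, except for the last $\min(2,q)$.
2. Each carrier with an arc into $X$ calls a member of $X$.
3. Each of $u_1,\dots,u_{h-2}$, in this order, calls a pure number in $X$.
4. The remaining listed calls are made.
5. Each remaining carrier calls a member of $O$.

After step 1, each $u_i$ has the leader's next callee as a pure number, and both $p$ and $x$ have a pure number in $O$. So the callers in step 2 stay safe.

In step 3, each $u_i$ calls a later member of the sequence $u_1,\dots,u_{h-2},p,x$. That member already holds all members of $U$ that $u_i$ holds. So both are left with a pure number in $U$.

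After step 3, everything held by members of $X$ is held by $p$ or $x$. Step 4 passes the set of $p$ into $O$, and in Case 2 also the set of $x$.

After step 4, every member of $O$ has a pure number in $U$. In Case 1 it is $x$. In Case 2 the callees of $p$ in $O$ have $y$, and $y$ has the members of $O\setminus O'$. So the callers in step 5 stay safe.

The leader, $p$ and $x$ know which case applies. So do the members of $O$: in Case 1, and only there, their caller in the list knows all numbers in $O$ without holding all of $X$.

Apply Lemma 7 to the callees of $p$ in $O$, in order, followed by $x$ in Case 1 and by $y$ in Case 2. Condition 3 holds because this final member knows the number of the last callee of $p$. The sweep takes $2q-1$ calls in Case 1 and $2q-3$ in Case 2. In Case 2 we add two calls, in which $x$ and the leader each call a pure number in $O$.

Both cases have now taken equally long, and $O\cup\{x\}$ consists of experts. Each of $p,u_{h-2},\dots,u_1$, in this order, calls a pure number in $U$ and becomes an expert. The leader is safe, so Lemma 6 applies.

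Under (β), always use Case 2, with the leader as $p$ and with $O'$ its set of out-neighbours in $O$. Agent $x$ finds $O'$ from the identity of its caller, and hence finds $y$. Step 3 is empty. After the sweep, $x$ calls a pure number in $O$. The leader still has the pure number $y$, so Lemma 6 applies. ∎

### 3.3 Graphs in which Some Agent Reaches All Sinks

In this subsection $G$ is weakly but not strongly connected, and $U$ is the union of its sinks. The *level* of an agent is its distance to $U$. A *parent* of an agent is an out-neighbour whose level is smaller by one. A *root* is an agent of level $1$. A *top* is an agent outside $U$ that is nobody's parent.

A *tour* is a sequence $q_0,\dots,q_r$ of distinct agents outside $U$ with the following properties. It contains a root. Up to its first root $q_t$, each member after $q_0$ is a parent of the previous one. Each later member is an out-neighbour of some earlier member.

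To *run* a tour, one agent in the orbit of $q_0$, the *scout*, calls in order the other members of an automorphic image of the tour that starts with the scout. We use the same names for this image. The callees learn their indices from the clock. If $r=0$, the scout is singled out by its first later call.

The *carriers* are the scout, the agents $q_t,\dots,q_r$, and all roots. In the *drain*, each other agent outside $U$ calls a parent, in order of decreasing level. We also allow a drain without a tour, in which case the carriers are the roots.

**Lemma 10 (Drain).** *The tour and the drain consist of a fixed number of LNS calls, none involving $U$. Afterwards every agent outside $U$ is held by a carrier, and every carrier knows a number in $U$. During the drain no carrier learns the secret of a carrier other than the scout, and no top is called.*

*Proof.* The scout calls agents that have not been in a call, so its calls are LNS calls. In the drain, an agent calls only after all calls to it have been made. By induction, at its turn it holds only itself and agents of higher level, and it holds no carrier except possibly the scout. So its parents are pure numbers. Following the calls of the drain from any agent leads to a carrier. Every carrier holds a root, and so knows a number in $U$. Only parents are called in the drain. ∎

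In Lemmas 11–13 all sinks are terminals, so $U=T$. We put $k=|T|$.

**Lemma 11.** *If $k\ge2$, some agent is universal, and some terminal has exactly $d$ private roots, then $\operatorname{cost}(G)\le d$.*

*Proof.* Drain without a tour. One universal agent calls terminals $v_1,\dots,v_{k-1}$, leaving out a terminal $v_k$ with $d$ private roots. Next all private roots call their terminals. Then each remaining root calls a terminal.

The callers of $v_1,\dots,v_{k-1}$ have the pure number $v_k$. A root that is not private and calls $v_k$ has another terminal as a pure number. The $d$ private roots of $v_k$ recognize themselves by having no pure number in $T$.

Apply Lemma 7 to $v_1,\dots,v_k$. Then these $d$ roots call $v_k$ again, and these are the only calls that violate LNS. Apply Lemma 6. ∎

**Lemma 12 (Split).** *Suppose that the members of a tour starting at a top have arcs to exactly the terminals in $O'$, where $O'\ne T$. Suppose that some pure number $x$ of the set of these members has arcs to all of $T\setminus O'$. Then $\operatorname{cost}(G)=0$.*

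*Proof.* Run the tour and drain. The scout still holds exactly the tour, and $O'\ne\emptyset$ because a tour contains a root.

The scout calls all members of $O'$ but one, say $y$, and then calls an agent $x$ as in the statement. This agent is a root and hence a carrier. It recognizes $y$ as the only pure number in $T$ of the set that the scout brings, and calls $y$. The scout then calls all members of $T\setminus O'$.

The scout, $x$ and all terminals now have pure numbers in $T$. Each other carrier calls a terminal. Apply Lemma 7 to the terminals called by the scout, in order, followed by $y$, who knows all their numbers. Then apply Lemma 6. ∎

The next plan keeps the secret of a non-terminal in reserve.

**Lemma 13.** *If $k\le2$, some agent is universal, and $G$ is not a hedge, then $\operatorname{cost}(G)=0$.*

*Proof.* We may assume that Lemma 12 does not apply. Without calling a terminal, we first produce a non-terminal $y$ and a fixed number of *couriers*, among them a distinguished courier $i$, with these properties.

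- (A) Every courier knows the number of a terminal. Every non-terminal is held by $y$ or by a courier.
- (B) Agent $i$ knows the number of $y$. Among the non-terminal pure numbers of the union of the couriers' sets, $y$ is the unique one of least level.
- (C) If $k=2$, then either $i$ knows both terminal numbers in every execution, or some other courier does in every execution.

*Case 1: there is a tour $c,q_1,\dots,q_r,y$ with $r\ge1$, in which $c$ is a top and a root occurs before $y$.*

Run this tour and drain. The couriers are the carriers other than $c$ and $y$, and $i=q_r$. Since $S_c\subseteq S_y$, Lemma 10 gives (A). It also shows that no courier holds $y$. Any other non-terminal held by no courier has a chain of drain calls ending in $y$, and so has a higher level. This gives (B).

For (C), suppose that $c,q_1,\dots,q_r$ have arcs to only one terminal. A universal agent is then not among them. Nor is it $y$, since Lemma 12 would apply. So it is a courier other than $i$.

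*Case 2: there is no such tour.*

Then a path of parents from a top to a root, with at least two members, has no non-terminal pure number. Hence every non-terminal that is not a root has a unique parent. Every arc $b\to x$ between non-terminals, other than an arc to a parent, is of one of two kinds.

- A *back arc* has $b$ on the path of parents from $x$.
- A *side arc* starts at an agent $b$ that is both a top and a root. Here $\{b,x\}$ has no non-terminal pure number, so $x$ is a root too.

The side arcs therefore form disjoint in-stars and 2-cycles. Call a pair of agents joined by a side arc a *link*.

Consider the following procedure. Drain without a tour. Then, for as many steps as there are links, let the tail of a side arc call its head, provided that the tail has not yet been in a call. Afterwards each weak component of $G-T$ is held by its unique root that has made no call.

As $G$ is not a hedge, it has a back arc or a side arc. We omit one call from this procedure.

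If there is a back arc, fix an orbit of heads of back arcs. Let its members drain in one block, and end that block one step early. The agent left over is $y$, and $i$ is the root on its path of parents. Then $i$ holds the tail of a back arc to $y$, and it recognizes its role by having a non-terminal pure number. The members of its component that it does not hold are $y$ and the agents draining into $y$.

If there is no back arc, let $\mu$ be the largest number of terminal out-neighbours of the tail of a side arc. The two ends of a 2-cycle have equally many, since Lemma 12 does not apply. Treat the links whose tails have $\mu$ terminal out-neighbours last, and stop one step early. The tail of the unused link is $i$, and its head is $y$. Both see that their link is unused. If it is a 2-cycle, $i$ is whichever end makes the first call to a terminal below.

In both situations the couriers are the roots other than $y$ that have made no call, and (A) and (B) hold. The number of terminal numbers known to $i$ is the same in every execution. Suppose that $k=2$ and this number is one. In the first situation every root is held by a courier. In the second, the only roots not held by a courier are $y$ and tails of side arcs. These tails are not universal, because $\mu=1$. Nor is $y$, because Lemma 12 does not apply. So another courier holds a universal agent, which gives (C).

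*Calling the terminals.* If $k=1$, then $i$ calls the terminal. If $k=2$, we use (C): either $i$ calls both terminals, or $i$ calls one and then another courier calls both. Let $v_1,v_2$ be the order in which both are called by the same agent. Each remaining courier then calls a terminal. If $k=2$, then $v_1$ calls $v_2$.

Every terminal now holds exactly $T$ and the union of the couriers' sets. By (B) it can identify $y$, and it calls $y$. By (A), the terminals and $y$ are now experts.

Let $v$ be the first terminal that $i$ called. By construction:

$(\ast)$ Whoever holds a terminal knows the number of $v$. Whoever holds $v$ knows the number of $y$.

*Ending in Case 1.* The non-experts that hold $y$ are among $c$ and the agents that called $y$ in the drain. All of them have a terminal as a pure number. First $c$ calls a terminal.

Let $\ell$ be the level of $y$. Each agent of level $\ell+1$ that called in the drain now calls once more. It calls a terminal if it can. Otherwise it calls a parent of an agent of least level in its set. That callee has level below $\ell$, so it is an expert or does not hold $y$. After this phase, everyone who holds $y$ is an expert.

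Now permit all LNS calls. The final set of any agent is closed and is a union of present sets. It contains a terminal, hence $v$ and $y$ by $(\ast)$. So it contains the set of an expert.

*Ending in Case 2.* Each courier calls a pure number in $T$ if it has one. Otherwise it knows the number of $y$ by $(\ast)$. All couriers other than $i$ delivered whole components of $G-T$, so $y$ is then its unique pure number of least level, and it calls $y$. Now everyone who holds a terminal is an expert, and Lemma 6 applies. ∎

**Proposition 14.** *Let $G$ be feasible and neither crowned nor a candy. If some agent reaches all sinks, then $\operatorname{cost}(G)=0$.*

*Proof.* If $G$ is strongly connected, then $A$ is its only nonempty closed set, so LNS itself always succeeds. Otherwise some agent outside $U$ reaches all sinks. Following parent arcs backwards, we find a top $a$ that does so.

Suppose that some sink has at least two members. Run a tour from $a$ through all of $R(\{a\})\setminus U$, and drain. With the scout as leader, the position is prepared, and the leader knows a number in every sink. It goes through the sinks one by one, ending in one with at least two members, and stops one call short. Apply Lemma 8.

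So let all sinks be terminals. If no agent is universal, start a tour at $a$ with a path of parents to a root. Extend it by non-terminal pure numbers until its members have arcs to all terminals. Lemma 12 applies, with the last agent added as $x$ and the rest as the tour.

We may therefore assume that some agent is universal. If $k\ge2$, then by Lemma 11 with $d=0$ we may also assume that every terminal has a private root.

If $k\ge3$, then $T$ is not a single orbit, since $G$ is not crowned. A smallest orbit $O\subseteq T$ satisfies $|T\setminus O|\ge2$. Drain without a tour, take a universal agent as leader, and apply Lemma 9(α).

If $k\le2$, then by Lemma 13 we may assume that $G$ is a hedge. For $k=1$ there is only one root, as $G$ is not a bush. Drain, let the root call the terminal, and apply Lemma 6.

For $k=2$, the graph is neither a double bush nor a candy. So its middle has at least two agents, and its branches are not isomorphic. In particular, both terminals are fixed by all automorphisms. If there are two universal agents, drain without a tour. Otherwise the universal agent $s$ has an in-neighbour $c$, and we run the tour $c,s$ and drain.

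At least two carriers now know both terminal numbers. One of them calls the first terminal, and then another calls the second. Both terminals have a pure number in $T$. Each remaining carrier calls a terminal. Apply Lemmas 7 and 6. ∎

### 3.4 Graphs in which No Agent Reaches All Sinks

**Proposition 15.** *If $G$ is centred and no agent reaches all sinks, then $\operatorname{cost}(G)=0$.*

*Proof.* We first show how an anchor leads to a prepared position, and then choose the anchor.

*Layers.* Let $(a,U_0)$ be an anchor. Let $E$ be empty or an orbit of terminals disjoint from $U_0$. Define layers $W_1,U_1,W_2,U_2,\dots$ in this order:

- $W_i$ consists of the agents in no earlier layer that reach $U_{i-1}\setminus E$;
- $U_i$ consists of the members of $R(W_i)$ in no earlier layer.

All layers are invariant, and the union of the layers up to any $U_i$ is closed. The set $U=\bigcup_i U_i$ is also closed, because a member of $U_i$ with an arc into some $W_j$, $j\le i$, would belong to an earlier layer. The union $Z$ of all layers is closed and contains every agent that reaches $Z\setminus E$.

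Assume that $Z$ contains all sinks; we check this in each application. The sinks then lie in $U$, and every agent outside $Z$ reaches $E$.

The *level* of a member of $W_i$ is now its distance to $U_{i-1}\setminus E$. The level of an agent outside $Z$ is its distance to $E$. A *parent* is the next agent on such a shortest path. These paths stay in $W_i$, or outside $Z$, until their last agent. A *connector* is a member of some $W_i$ with an arc into $U_i$.

*Preparation.* We run rounds $j$, in decreasing order, down to $j=1$. In round $j$:

1. each agent of level $j+1$ calls a parent, and if $a$ has this level, the members of its orbit call in one block and the last of them becomes the leader;
2. each connector of level above $j+1$, except the leader, calls a parent of its previous callee;
3. the leader, once chosen, calls all agents of level $j$ on its shortest paths to $U_0$ that it has not yet called.

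Before round $j$, no agent of level $j$ has been in a call. During the round all callees have level $j$, and only the leader calls more than once. So these are LNS calls, and their number is fixed.

Finally each connector except the leader calls a member of $U$. It calls a parent of its previous callee, or its own parent if it has level $1$. If $a$ is a connector of level $1$, the block for its orbit ends one step early, and the agent left over is the leader. If $a$ has level $1$ and is not a connector, the leader is the first member of its orbit to call afterwards.

The carriers are the agents of level $1$ other than the leader and the connectors. A connector in $W_i$ that has called into $U$ is safe, because it has a pure number in $U_i$. The position is prepared.

Let $O$ be the union of an orbit of sinks, disjoint from $U_0$, such that no connector has called into $O$. We claim:

$(\dagger)$ If the leader keeps calling pure numbers in $U\setminus O$, in any order, then it calls all of $U\setminus O$. Afterwards it knows a number in every sink in $O$.

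Indeed, the leader knows the numbers of the members of $U_0$ nearest to it, so it calls all of $U_0$. Once it has called all of $U_{i-1}\setminus O$, it holds all connectors in $W_i$. Every member of $U_i$ is reachable within $U_i$ from an out-neighbour of such a connector. Since $O$ is closed, $(\dagger)$ follows by induction on $i$.

*Choosing the anchor.* Start with any anchor and $E=\emptyset$. Then $Z=A$ by weak connectivity, and each $U_i$ is closed. Let $U_L$ be the last nonempty one. We have $L\ge1$, because $a$ does not reach all sinks. Let $O\subseteq U_L$ be the union of an orbit of sinks. No connector calls into $U_L$. If these sinks are not terminals, $(\dagger)$ and Lemma 8 complete the proof.

So let $O$ consist of terminals. Let $H$ be the set of members of $U$ that reach $O$; then $H\subseteq U_L$. The leader uses this rule: whenever it knows a number in $H$ but none in $O$, it calls a known member of $H$ nearest to $O$. That member has not been called, since otherwise the leader would know a nearer one. Thus, once the leader knows a number in $H$, it obtains one in $O$ without calling outside $H$.

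Call a connector *useful* if it has an arc into $H$. Useful connectors exist, and they lie in $W_L$. The *ends* of such a connector are the members of $U_{L-1}$ that it reaches by paths of parents.

*Case 1: no useful connector has a whole orbit among its ends.* Then no agent is an end of all useful connectors, because the set of such agents is invariant. In particular $|U_{L-1}|\ge2$.

Either the leader is a useful connector, or useful connectors have called at least two members of $U_{L-1}$. So the leader knows a number in $H$ while some member of $U_{L-1}$ is still uncalled. By the rule, the same holds with $O$ in place of $H$. By $(\dagger)$, Lemma 9(α) applies.

*Case 2: the ends of a useful connector $z$ include an orbit $Y$.* Since $R(Y)\subseteq U_{L-1}$, all members of $Y$ are members of $R(Y)$ nearest to $z$. So $(z,R(Y))$ is an anchor. Form new layers from this anchor with $E=O$, and mark the new sets by primes.

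We check that $Z'$ contains all sinks. If two agents have a common ancestor and one lies in $Z'\setminus O$, then the other lies in $Z'$. For $i\ge1$, each member of $U_i$ has a common ancestor with a member of $U_{i-1}$. All members of $U_0$ have the ancestor $a$. Moreover, $O$ meets only $U_L$. Descending from $Y\subseteq U_{L-1}$ to $U_0$ and ascending again, we obtain $U\subseteq Z'$.

Use the preparation for the new layers. No connector calls into $O$. Agent $z$ has an out-neighbour $w\in H$. As $U_L$ is closed, $w$ does not reach $R(Y)$, so $w\in U_1'$. Hence the new leader, an image of $z$, starts with the number of a member of $U'$ that reaches $O$. No member of $U_0'$ reaches $O$. By the rule, applied to $U'$, the leader obtains a number in $O$ before calling into $U_0'$.

If $|U'\setminus O|\ge2$, apply $(\dagger)$ and Lemma 9(α). Otherwise $U'\setminus O=U'_0=\{x\}$ and $w\in O$. The leader does not have arcs to all of $O$, since it would then reach all sinks. By $(\dagger)$, Lemma 9(β) applies. ∎

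### 3.5 The Hexagon

**Lemma 16.** *The hexagon has cost $0$.*

*Proof.* Each of the three non-terminals calls a terminal. The third callee $u$ then calls a pure number $v$. Let $t$ be the remaining terminal.

If the first two calls went to different terminals, then either each terminal had one caller or $u$ had two. In both cases $t$ is now a pure number of $u$ and of $v$. They call it in turn.

If the first two calls went to the same terminal, this terminal is $t$, and $u$ and $v$ have no pure numbers. Both $t$ and its second caller know that this case has occurred. Agent $t$ calls the other out-neighbour of its first caller. Then its second caller calls its own other out-neighbour.

After six calls all terminals are experts. Every non-expert holds one terminal and knows the number of another. Apply Lemma 6 with $U=T$. ∎

## 4 Impossibility Results and the Classification

### 4.1 A Lower Bound for Candies

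**Proposition 17.** *A candy of degree $d$ has cost at least $d$.*

*Proof.* Fix any plan, which may permit calls that violate LNS. List the terminals as $v_1,\dots,v_k$. The only arcs between the branch of $v_i$ and the rest of the graph go from the middle to $v_i$. So a weakly connected set that avoids the middle lies in one branch. A weakly connected set that meets both the middle and the branch of $v_i$ contains $v_i$.

We construct an execution with the following invariant.

(I) If $S_a$ meets the middle, then $S_a\cap T=\{v_1,\dots,v_j\}$ for some $j\ge0$.

At each step take any permitted call. Suppose it is a call $av_i$ in which $S_a$ meets the middle, $S_a\cap T=\{v_1,\dots,v_j\}$, and $i>j+1$. The automorphism exchanging the branches of $v_i$ and $v_{j+1}$ fixes $S_a$ pointwise. It therefore fixes $a$ and its view. So $av_{j+1}$ is permitted too, and we make that call instead. In all other cases we make the call we took.

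This preserves (I). If the sets of both participants meet the middle, we unite two initial segments. If neither does, there is nothing to check. Suppose that only one set $S$ meets the middle, and the other lies in the branch of $v_i$. If $v_i\in S$, no terminal is added to $S$. Otherwise $S$ avoids that branch, so the call was made to $v_i$ by the holder of $S$. Then $v_i$ is the next terminal in the list.

Next we show that in this execution

(II) an agent that holds $v_k$ has no pure number.

An arc $x\to x'$ between non-terminals of a hedge is a bridge that separates $x$ from all terminals. So a weakly connected set containing $v_k$ has no non-terminal pure number. If the set lies in the branch of $v_k$, it has no arc to another terminal. Otherwise it contains all terminals by (I). This proves (II).

The graph $G-v_k$ has $d+1$ weak components. Say that a component $C$ *opens* at the first call between a member $y_C$ of $C$ and a non-member. Before that call no secret enters or leaves $C$. Two components cannot open in the same call, because there is no arc between them.

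If some component never opens, nobody becomes an expert, and the cost exceeds $d$. Otherwise, choose an agent $z$ in the component that opens last, and let $C$ be one of the other $d$ components. Just after $C$ opens, $y_C$ holds $v_k$ by connectivity, and does not hold $z$.

If $y_C$ never learns the secret of $z$, it contributes one to the cost. Otherwise consider the call in which it does. Before that call, its partner holds $z$. If $y_C$ is the caller, the call violates LNS by (II). If the partner is the caller, then it knows the number of $y_C$, so it holds $y_C$ or an in-neighbour of $y_C$. Either agent lies in $C$. By connectivity the partner holds $v_k$, and again the call violates LNS.

At most one agent learns the secret of $z$ in any one call. So the $d$ contributions to the cost are distinct. ∎

### 4.2 The Main Theorem

**Theorem 18.**

1. *A candy of degree $d$ is feasible and has cost exactly $d$.*
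2. *Let $G$ be feasible. Suppose that $G$ is a tree, or has at most two sinks, or has at most six agents, or is centred and not crowned. Then LNS has an epistemic symmetric strengthening that is strongly successful on $G$ iff $G$ is not a candy.*
3. *For every $n\ge6$, the largest cost of a feasible centred graph with $n$ agents is $\lfloor n/2\rfloor-2$. It is attained by a tree.*

*Proof.* Part 1 follows from Theorem 3, Lemma 11 and Proposition 17. Since $d\ge1$, it also gives the "only if" direction of part 2.

For the "if" direction, Propositions 14 and 15 cover the centred graphs that are not crowned. A crowned graph has at least three sinks and at least seven agents. So Lemmas 5 and 16 cover the graphs with at most two sinks or at most six agents.

Trees are centred, so it remains to show that a crowned tree is a candy. Let $s$ be universal. If an agent $b\ne s$ had two out-neighbours, both would be connected to $s$ in $G-b$, which is impossible in a tree. If $s$ had a non-terminal out-neighbour, a path from it to a terminal would close an undirected cycle. So $G$ is a hedge. Its terminals form one orbit of size at least three and have private roots, so $G$ is a candy.

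For part 3, a feasible centred graph of positive cost is crowned or is a candy with two terminals. Let $d$ be the number of private roots of each terminal. In the first case $n\ge3(d+1)+1$, and in the second $n\ge2(d+1)+2$. Both give $d\le\lfloor n/2\rfloor-2$, and Lemma 11 bounds the cost by $d$.

Conversely, take an agent $s$ with arcs to two terminals. Give each terminal $d=\lfloor n/2\rfloor-2$ further in-neighbours, and let the remaining one or two agents have an arc to $s$. This tree is a candy of degree $d$. ∎

**Corollary 19.** *There is no counterexample with fewer than six agents. Up to isomorphism there are exactly two with six agents: the candy graph of [3] and the tree in the introduction.*

*Proof.* A candy with at most six agents has two branches of two agents each, and two agents in the middle. Either both middle agents are universal, or one has its only arc to the other. ∎

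### 4.3 A Counterexample that is Not a Candy

**Proposition 20.** *There is a counterexample with nine agents and three sinks that is neither a candy nor crowned.*

*Proof.* For $i\in\mathbb Z/3$, take agents $v_i,e_i,p_i$ with arcs $p_i\to v_i$, $e_i\to v_i$ and $e_i\to v_{i+1}$. No agent is universal, so the graph is neither a hedge nor crowned. It is feasible by Theorem 3.

Suppose some plan has only executions of cost $0$. Only terminals are ever called. Call an agent *fresh* if it has not been in a call. The arcs leaving the $p_i$ form one orbit, and so do those leaving the $e_i$. So at any given time either all calls of fresh agents $p_i$ are permitted or none are, and likewise for the $e_i$.

Let $t$ be the least length of a permitted sequence after which some $p_i$ may call. Every shorter permitted sequence is unsuccessful and so extends to length $t$. After every permitted sequence of length $t$, each $v_i$ must have a pure number. Otherwise the call $p_iv_i$ leaves $p_i$ a non-expert without a pure number.

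Build a sequence $\sigma$ from calls $e_iv_i$ by fresh agents, for as long as such a call is permitted and the length is below $t$. Let $\sigma'$ result from replacing $e_0v_0$, if it occurs, by $e_0v_1$. Then $\sigma'$ is permitted and leaves $v_0$ fresh. So its length is below $t$.

Some other call is therefore permitted after $\sigma$. Its caller holds exactly $\{e_i,v_i\}$ for some $i$, and its callee is $v_{i+1}$. Rotate the indices so that $i=2$, and form $\sigma'$ with the new indices. The caller has the same view after $\sigma$ and $\sigma'$, so we can make its call after $\sigma'$.

Extend this sequence to length $t$. If $e_0$ or $e_1$ makes its first call during the extension, send that call to $v_1$. Then everyone who holds $e_0$ or $e_1$ also holds $v_1$, so $v_1$ is nobody's pure number. Since $v_0$ holds $v_2$, it has no pure number at time $t$, a contradiction. ∎

So in Theorem 18(2), two sinks cannot be replaced by three, and "centred" cannot be dropped from the last class.

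## 5 Conclusions, Related Work, and Open Questions

**Conclusions.** Symmetry can force a number of failures or violations of LNS that is linear in the number of agents, even on trees where a central scheduler needs none. For trees, for graphs with at most two sinks, and for graphs with at most six agents, the candies are the only counterexamples. A single epistemic symmetric strengthening of LNS is strongly successful on all other feasible graphs in these classes.

**Related work.** The closest result is the impossibility theorem of [3], from which we take the model and the first candy. In our terms, it shows that one candy of degree one has positive cost. Proposition 17 extends its combination of symmetry and indistinguishability to all candies and to protocols that may violate LNS. Symmetry arguments of this kind in distributed computing go back to Angluin [1].

The characterization of feasible graphs is from [2], as is the observation that maximal LNS sequences end in closed sets of secrets. Feasibility asks for one successful sequence, with no requirement that the agents be able to find it. Collecting all secrets and then spreading them in reverse order is a classical pattern [6]. Lemma 7 adapts it to agents that do not know the order of their possible callees. Later work on commonly known gossip protocols treats stronger epistemic goals [4] and axiomatizes protocol-dependent knowledge [5]. We know of no earlier quantitative version of the theorem of [3], and of no earlier classification of its counterexamples.

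**Open questions.** The classification remains open for crowned graphs and for graphs that are not centred, apart from the cases settled above. We also do not know whether a feasible graph that is not centred can have cost above $\lfloor n/2\rfloor-2$, for $n\ge6$. Finally, our lower bounds cover the syntactic protocols of [3], whose extensions are semantic protocols. Our strengthenings are given as semantic protocols, and we have not determined whether they can be expressed in the logical language of [3].
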